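# Energy conservation protects valleys of random Tanner codes beyond their thermal instability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sommers and Huse predicted that a valley of a low-density parity-check (LDPC) code can confine an isolated system at energies where the valley is thermally unstable. We prove this for the Tanner–Hamming [7,4,3] code on a uniformly random regular graph. For $T<1/\ln25$, the thermal state of a codeword valley is exponentially long-lived and has energy density below $7/192$. For $T>1/\ln 25$, the valley empties in constant time. Yet energy-conserving local dynamics, started from a typical state of the valley, stays trapped for an exponential time at every energy density below $7/128$. We find the valley entropy exactly, and its specific heat is negative between the two values. A window of inequivalence exists for every random Tanner code with a transitive local code whose tree recursion has a single spinodal, and it extends to all sufficiently deep valleys. Finally, every quantum LDPC family with linear confinement has a specially chosen set of bounded-weight generators with an analogous window. We do not prove escape above $7/128$.

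---

LDPC codes can store information passively even when their partition function is analytic at all temperatures. The existing proofs start from extensive energy barriers. At sufficiently low temperature or energy density, these give slow thermal dynamics [1], spin glass order [2] and localization in closed quantum systems [3]. Such arguments do not describe how a valley finally gives way.

Sommers and Huse [4] studied that question for the Tanner–Hamming code, using the cavity method and simulations. They found evidence for two instabilities: a valley coupled to a bath fails at one energy density, while an isolated valley survives to a higher one behind an entropy barrier. They also asked whether quantum LDPC codes have such a regime.

Ensemble inequivalence is well understood for all-to-all interactions [5,6]. On sparse graphs, cavity calculations predict it for the Potts model [7] and predict entropy barriers for XORSAT [8]. The closest rigorous results we know concern thermal metastability and mixing of Potts ferromagnets [9] and the Ising model at fixed magnetization [10].

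Here we prove the predicted inequivalence and answer the quantum question for a suitable choice of checks. A first moment bounds the number of states on the rim of a valley. The difficulty is to bound from below the number inside, at energies that no thermal state of the valley reaches. We obtain that bound from the thermal instability itself.

*Model.—* There are $n$ spins $\sigma_i\in\{0,1\}$ and $N$ vertices. Each spin meets $c\ge2$ vertices, and each vertex reads an ordered list of $d$ spins. A vertex is satisfied if its list lies in a linear code $\mathcal C\subsetneq\mathbb F_2^d$, whose automorphism group we assume is transitive on coordinates. The energy $E(\sigma)$ counts violated vertices. The Tanner–Hamming code has $c=2$ and $\mathcal C$ the [7,4,3] Hamming code.

The graph is a uniformly random matching of the $cn=dN$ sockets. It may be conditioned on being simple, or on any fixed girth. All statements about it hold with probability tending to one as $N\to\infty$.

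Put $x=e^{-\beta}$, $\beta=1/T$, and $\mu(\sigma)\propto x^{E(\sigma)}$. A *bath* flips each spin at rate $\min(1,x^{\Delta E})$. The letter $a$ denotes positive constants independent of $N$.

*Tree recursion.—* We use the recursion of Refs. [2,4]. Let $p=(1-x)/(1+(|\mathcal C^\perp|-1)x)$. A vertex whose inputs have magnetization $m$ has output

$$
g_x(m)=\frac{p\sum_{b\in\mathcal C^\perp,\,b_1=1}m^{|b|-1}}{1+p\sum_{b\in\mathcal C^\perp\setminus0,\,b_1=0}m^{|b|}} .
$$

The next input is $G_x(m)=\tanh[(c-1)\operatorname{artanh}g_x(m)]$, which decreases with $x$. If all $d$ inputs equal $m$, the vertex is violated with probability

$$
\varepsilon(m,x)=\frac{x(1-\alpha)}{x+(1-x)\alpha},\qquad \alpha(m)=\frac1{|\mathcal C^\perp|}\sum_{b\in\mathcal C^\perp}m^{|b|}.
$$

On $0<m<1$ we have $\partial_m\varepsilon<0<\partial_x\varepsilon$.

We say the code has a *single spinodal* if there is $x_{\rm mem}\in(0,1)$ with these properties:

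- For $x>x_{\rm mem}$, the only fixed point of $G_x$ in $[0,1]$ is $0$. We then put $m_+(x)=0$.
- For $x<x_{\rm mem}$, there are exactly two nonzero fixed points $m_-(x)<m_+(x)$, continuous in $x$, and $G_x(m)>m$ exactly between them.
- They merge at some $m_c\in(0,1)$ as $x\uparrow x_{\rm mem}$, and $m_+\to1$ as $x\downarrow0$.

This holds for Hamming local codes of every length $d\ge7$ with $c=2$, and for Gallager codes with $c,d\ge3$ (Sec. S1). Write $\varepsilon_\pm(x)=\varepsilon(m_\pm(x),x)$, and define

$$
\varepsilon_{\rm canonical}=\varepsilon(m_c,x_{\rm mem}),\qquad
\varepsilon_*=\sup_{\beta>\beta_{\rm mem}}\frac1{\beta-\beta_{\rm mem}}\int_{\beta_{\rm mem}}^{\beta}\varepsilon_-\,d\beta' . \tag{1}
$$

*Stable valleys.—* For $m\in[0,1]$ put $t=(1-m)/(1+m)$, and define $\rho(m)\le\frac12$ by $\rho/(1-\rho)=t^{c/(c-1)}$. Let $\mathcal B(\sigma^*,m)$ be the Hamming ball of radius $\rho(m)n$ about $\sigma^*$. Call the center *$\delta$-deep* if $E(\sigma^*)\le\delta N$.

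The *shell* at energy density $\varepsilon$ is $\{|E-\varepsilon N|\le W_N\}$, for any width $c\le W_N=o(N)$. An *isolated dynamics* is any Markov chain on the shell that preserves the uniform measure and flips $o(N)$ spins per step.

We call $\varepsilon$ *microcanonically stable* if there are $m,\delta,a>0$ such that the following holds for every $\delta$-deep center. The valley $\mathcal V=\mathcal B(\sigma^*,m)\cap\text{shell}$ is nonempty, and any isolated dynamics started uniformly in $\mathcal V$ stays there for $e^{aN}$ steps with probability at least $1-e^{-aN}$.

**Theorem 1.** Suppose the code has a single spinodal.

(a) Fix $x<x_{\rm mem}$ and $\eta>0$. There are $\delta,a>0$ with the following property. For any $\delta$-deep center, start the bath from $\mu$ conditioned on $\mathcal B(\sigma^*,m_-(x))$. With probability at least $1-e^{-aN}$, it stays in this ball with $|E/N-\varepsilon_+(x)|\le\eta$ for time $e^{aN}$. Here $\varepsilon_+(x)<\varepsilon_{\rm canonical}$.

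(b) Fix $x\in(x_{\rm mem},1]$ and $m>0$. For every center and every initial state, the bath exits $\mathcal B(\sigma^*,m)$ within time $O(1)$, with probability at least $1-e^{-N}$.

(c) We have $\varepsilon_*>\varepsilon_{\rm canonical}$, and every $\varepsilon\in(0,\varepsilon_*)$ is microcanonically stable.

For the model of Ref. [4] we reach the whole predicted interval. There $G_x(m)=4pm^3/(1+3pm^4)$. The nonzero fixed points are parameterized by $u=m^2\in(\frac13,1)$, with

$$
\frac{x}{1-x}=\frac{(1-u)(3u-1)}8,\qquad \varepsilon(u)=\frac{7(1-u)^2(3u-1)}{32u}. \tag{2}
$$

The temperature is largest at $u=\frac23$, where $x_{\rm mem}=\frac1{25}$ and $\varepsilon_{\rm canonical}=\frac7{192}$ [2,4]. The energy is largest at $u=\frac12$, where $x=\frac1{33}$ and $\varepsilon=\frac7{128}$. Each $\varepsilon\in(0,\frac7{128})$ has two solutions $u_2<\frac12<u_1$. Define

$$
s(u)=\ln[(1-x)u]+\tfrac52\ln\frac2{1+u}-\varepsilon(u)\ln x .
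$$

**Theorem 2.** For the Tanner–Hamming code, every $\varepsilon\in(0,\frac7{128})$ is microcanonically stable, with $m=\sqrt{u_2}$. If the center is a codeword, then

$$
N^{-1}\ln|\mathcal V|\to s(u_1),
$$

and the escape probability within $k$ steps is at most $k\,e^{-N(\Delta s-o(1))}$, where $\Delta s=s(u_1)-s(u_2)>0$. As $\varepsilon$ rises from $\frac7{192}$ to $\frac7{128}$, the slope $ds(u_1)/d\varepsilon$ increases strictly from $\ln25$ to $\ln33$.

In this window, adding energy cools the valley, and the free energy $\varepsilon-Ts$ has no local minimum at any $T$. At $\varepsilon_{\rm canonical}$ the entropy barrier is still $\Delta s\approx0.013$. The trapping in both theorems also holds under unitary evolution in a weak transverse field (Sec. S2).

*Counting the rim.—* Let $\mathcal N(w,E)$ count configurations of weight $w$ and energy $E$. The generating function of one vertex is $\Psi_x(t)=(1+t)^d[x+(1-x)\alpha(m)]$. Gallager's first moment calculation [11] gives

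$$
\mathbb E\sum_E\mathcal N(w,E)x^E=\binom nw\binom{cn}{cw}^{-1}[t^{cw}]\Psi_x(t)^N .
$$

For $w=\rho(m)n$, bound the coefficient by $\Psi_x(t)^Nt^{-cw}$ at $t=t(m)$. Apply Markov's inequality to each of the $O(N^2)$ pairs $(w,E)$. Then, simultaneously for all $w\le n/2$, all $E$ and all $x>0$,

$$
\mathcal N(w,E)\le N^5e^{NB_x(m)+\beta E},\qquad B_x(m)=\ln\Psi_x(t)+d(1-\tfrac1c)\ln(1-\rho). \tag{3}
$$

We will use two identities:

$$
\partial_\beta B_x(m)=-\varepsilon(m,x),\qquad \operatorname{sign}\partial_mB_x(m)=\operatorname{sign}(G_x(m)-m). \tag{4}
$$

The first is immediate. For the second, $t\,\partial_tB=d(\rho'-\rho)$, where $\rho'=t\Psi_x'/(d\Psi_x)$. By transitivity, $\rho'$ has odds $t(1-g_x)/(1+g_x)$, whereas $\rho$ has odds $t\cdot t^{1/(c-1)}$. So $\rho'<\rho$ exactly when $G_x(m)>m$.

Put $\ell_\pm(x)=B_x(m_\pm(x))$ for $x<x_{\rm mem}$. By (4), $\ell_+>\ell_-$ and $d\ell_\pm=-\varepsilon_\pm\,d\beta$. Also $\ell_+\to0$ as $x\to0$.

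*No traps below the tree energy.—* Let $\mathcal E$ be the Dirichlet form of the bath. The next lemma uses the principle that a slowly evolving state is locally Gibbs [12].

**Lemma 1.** Fix $x\in(0,1]\setminus\{x_{\rm mem}\}$ and $\eta>0$. Every $f$ supported on $\{E\le(\varepsilon_+(x)-\eta)N\}$ satisfies

$$
\mathcal E(f,f)\ge aN\mu(f^2).
$$

If $x>x_{\rm mem}$, the same holds for $f$ supported on any ball of radius $(\frac12-\eta)n$.

*Proof.* We use the Griffiths–Ginibre comparison [13]: for Ising weights $\exp\sum_AJ_As_A$, if $|J'_A|\le J_A$ for all $A$, then $|\langle s_B\rangle_{J'}|\le\langle s_B\rangle_J$ for all $B$. It applies because $\mathbf 1_{\mathcal C}(\tau)=|\mathcal C^\perp|^{-1}\sum_{b\in\mathcal C^\perp}(-1)^{b\cdot\tau}$ has nonnegative coefficients. In particular $G_x$ is increasing, so $G_x^r(1)\downarrow m_+(x)$.

Let $P_v$ resample, from $\mu$, all spins within distance $2r-1$ of the vertex $v$ in the spin–vertex graph. For fixed $r$, all but $o(N)$ vertices have a tree as their $(2r+1)$-neighborhood. At such a vertex, the comparison shows that the all-zero boundary minimizes the probability that $v$ is violated after resampling. That minimum is $\varepsilon(G_x^r(1),x)$, which tends to $\varepsilon_+(x)$.

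Normalize $\mu(f^2)=1$ and take $r$ large. Under $f^2\mu$, applying $P_v$ raises the probability that $v$ is violated by at least $\eta/2$, on average over $v$. With norms taken in $\mu$,

$$
\|f^2-P_vf^2\|_1\le2\|f^2-(P_vf)^2\|_1\le4\|f-P_vf\|_2 .
$$

Hence $\sum_v\|f-P_vf\|_2^2\ge N\eta^2/64$. The blocks have bounded size and bounded overlap, and all flip rates are at least $x^c$. The Poincaré inequality within each block therefore bounds this sum by a constant times $\mathcal E(f,f)$.

For the second claim, $G_x^r(1)\to0$. After $P_v$, the spins at $v$ have arbitrarily small magnetization, whatever the boundary. Before it, their average overlap with the center is at least $2\eta$. The same argument applies. ∎

Take $f=\mathbf 1_\Omega$ for any set $\Omega$ covered by the lemma, and let $\partial\Omega$ be its outer boundary under single flips. Reversibility gives $\mathcal E(f,f)\le n\mu(\partial\Omega)$, so

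$$
\mu(\partial\Omega)\ge a\,\mu(\Omega). \tag{5}
$$

*Filling the valley.—* If the rim is too light to supply the boundary required by (5), that boundary must lie at higher energy inside the valley. This forces the entropy to grow.

For $e<\varepsilon_{\rm canonical}$, let $\beta(e)$ be the inverse temperature at which $\varepsilon_+=e$. For larger $e$, put $\beta(e)=\beta_{\rm mem}$. The function $s_0(e)=\int_0^e\beta(e')\,de'$ is concave. Integrating $d\ell_+=-\varepsilon_+d\beta$ gives $s_0(\varepsilon_+(x))=\ell_+(x)+\beta\varepsilon_+(x)$ for $x<x_{\rm mem}$.

Fix $x_b=e^{-\beta_b}<x_{\rm mem}$ and put $m_b=m_-(x_b)$. Let $V(e)$ count the configurations in $\mathcal B(0,m_b)$ with $E\le eN$. Define

$$
\Delta(e)=s_0(e)-\ell_-(x_b)-\beta_be .
$$

The two branches meet at $x_{\rm mem}$, so

$$
\Delta(e)=\int_{\beta_{\rm mem}}^{\beta_b}(\varepsilon_--e)\,d\beta\qquad(e\ge\varepsilon_{\rm canonical}). \tag{6}
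$$

**Lemma 2.** If $\varepsilon>0$ and $\Delta(\varepsilon)>0$, then $V(\varepsilon)\ge e^{N(s_0(\varepsilon)-o(1))}$.

*Proof.* Call the layer just outside the ball the rim. We first find $\gamma>0$ such that, for all $e\le\varepsilon$,

$$
\#\{\text{rim states with }E=eN\}\le e^{N(s_0(e)-\gamma+o(1))}. \tag{7}
$$

For $e\ge\varepsilon_+(x_b)$, use (3) at $x_b$. The gap is $\Delta(e)$, which is decreasing in this range and so is at least $\Delta(\varepsilon)$.

For $e=\varepsilon_+(x)$ with $0\le x\le x_b$, use (3) at $x$. The gap is

$$
\ell_+(x)-B_x(m_b)\ge B_x(m_+(x_b))-B_x(m_b).
$$

The right side is positive by (4) and continuous on $[0,x_b]$. This proves (7).

Fix $\eta<\gamma$ and a partition $0=e_0<\dots<e_J=\varepsilon$. Choose $\beta_j$ slightly below $\beta(e_j)$. Then $\varepsilon_+(e^{-\beta_j})>e_j$. For $e_j<\varepsilon_{\rm canonical}$ this is monotonicity. Otherwise $e^{-\beta_j}>x_{\rm mem}$, and (6) gives

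$$
\varepsilon<\sup\varepsilon_-\le\varepsilon(0,x_{\rm mem})<\varepsilon_+(e^{-\beta_j}).
$$

With a fine enough partition, the sums $S_j=\sum_{i\le j}\beta_i(e_i-e_{i-1})$ satisfy $S_j\ge s_0(e_j)-\eta$.

We show by induction that $V(e_j)\ge e^{N(S_j-o(1))}$. The zero codeword gives the case $j=0$. Let

$$
\Omega=\{\sigma\in\mathcal B(0,m_b):E\le e_jN-c\},
$$

and weight configurations by $e^{-\beta_jE}$. The weight of $\Omega$ is at least

$$
V(e_{j-1})e^{-\beta_je_{j-1}N}\ge e^{N(S_j-\beta_je_j-o(1))}.
$$

By (5), the same bound holds for $\partial\Omega$.

The function $s_0(e)-\beta_je$ increases on $[0,e_j]$. By (7), the rim therefore contributes at most $e^{N(s_0(e_j)-\beta_je_j-\gamma+o(1))}$ to the weight of $\partial\Omega$, which is negligible. The rest of $\partial\Omega$ lies in the ball and has energy in $(e_jN-c,e_jN]$. This completes the induction. Finally, let $\eta\to0$. ∎

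*Canonical ensemble.—* We prove Theorem 1(a), first for $\sigma^*=0$. Lemma 2, with $x_b=x$ and $\varepsilon=\varepsilon_+(x)$, shows that the ball has Boltzmann weight at least $e^{N(\ell_+-o(1))}$.

Let $\Gamma$ consist of the rim and the states of the ball with $|E/N-\varepsilon_+|>\eta/2$. On $[m_-,1]$, the function $B_x$ has its unique maximum at $m_+$. For $m$ away from $m_+$, use (3) at $x$. For $m$ near $m_+$, use (3) at a slightly shifted $\beta$, together with the first identity in (4). Together these bound the weight of $\Gamma$ by $e^{N(\ell_+-a)}$.

The law of the chain is always at most $\mu/\mu(\mathcal B)$. The probability of visiting $\Gamma$ by time $\tau$ is thus at most $(1+n\tau)\mu(\Gamma)/\mu(\mathcal B)$, which proves the claim.

For a general center, linearity gives

$$
|E(\sigma^*+\sigma)-E(\sigma)|\le E(\sigma^*)\le\delta N. \tag{8}
$$

Weights change by factors of at most $e^{\beta\delta N}$, so the estimates survive for small $\delta$.

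For part (b), Lemma 1 bounds the lowest eigenvalue of the chain killed outside the ball. The survival probability from $\sigma$ at time $\tau$ is at most $\mu(\sigma)^{-1/2}e^{-aN\tau}$. Since $\mu(\sigma)\ge2^{-n}x^N$, a constant $\tau$ suffices. ∎

*Microcanonical ensemble.—* A lower bound on $V$ gives trapping, even in a shell of bounded width.

**Lemma 3.** Let $0<\delta<\varepsilon<\varepsilon(0,1)$. For every $\delta$-deep center, the valley in $\mathcal B(\sigma^*,m_b)$ has at least $aV(\varepsilon-\delta)$ states, provided

$$
\liminf_{N} N^{-1}\ln V(\varepsilon-\delta)>\ell_-(x_b)+\beta_b(\varepsilon+\delta). \tag{9}
$$

In that case $\varepsilon$ is microcanonically stable.

*Proof.* Let $\mathcal R$ be the set of states within distance $o(N)$ of the surface of the ball and with $E\le\varepsilon N+W_N$. By (3) and (8),

$$
|\mathcal R|\le e^{N(\ell_-(x_b)+\beta_b(\varepsilon+\delta)+o(1))}.
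$$

By (8), the set $\Omega=\mathcal B(\sigma^*,m_b)\cap\{E\le\varepsilon N\}$ has at least $V(\varepsilon-\delta)$ elements. Inequality (5) at $x=1$ gives $|\partial\Omega|\ge a|\Omega|$. Since $\partial\Omega\subset\mathcal V\cup\mathcal R$, the bound on $|\mathcal V|$ follows from (9).

An isolated dynamics started uniformly in $\mathcal V$ gives each state probability at most $1/|\mathcal V|$ at every step. It must visit $\mathcal R$ to escape. Its escape probability within $k$ steps is therefore at most $k|\mathcal R|/|\mathcal V|$. ∎

To prove Theorem 1(c), it now suffices to find $x_b$ with $\Delta(\varepsilon)>0$, since Lemma 2 then gives (9) for small $\delta$. For $\varepsilon<\varepsilon_{\rm canonical}$, choose $x_b$ with $\varepsilon_+(x_b)=\varepsilon$, so that $\Delta=\ell_+-\ell_->0$. For $\varepsilon_{\rm canonical}\le\varepsilon<\varepsilon_*$, use (1) and (6).

It remains to show that the window is nonempty. Near $m_c$ the fixed points form a smooth curve $x=X(m)$, because $\partial_xG_x\ne0$. This curve has its maximum at $m_c$, so

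$$
\frac{d}{dm}\varepsilon(m,X(m))\Big|_{m_c}=\partial_m\varepsilon(m_c,x_{\rm mem})<0 .
$$

Thus $\varepsilon_->\varepsilon_{\rm canonical}$ for $x$ just below $x_{\rm mem}$, and $\varepsilon_*>\varepsilon_{\rm canonical}$. ∎

*The Tanner–Hamming code.—* We now prove Theorem 2. Along the curve (2), we have $s(u)=B_x(\sqrt u)+\beta\varepsilon(u)$, so $ds=\beta\,d\varepsilon$ by (4). This gives the stated slope.

Equation (2) also gives $x/(1-x)=4\varepsilon u/[7(1-u)]$. At equal energy, therefore, $\beta(u_2)>\beta(u_1)$, and

$$
\Delta s=\int_\varepsilon^{7/128}[\beta(u_2)-\beta(u_1)]\,de>0 .
$$

Take $m_b=\sqrt{u_2}$, so that $\ell_-(x_b)+\beta_b\varepsilon=s(u_2)$. We need $\liminf N^{-1}\ln V(\varepsilon-\delta)$ to be at least $s(u_1)$, up to an error vanishing with $\delta$. For $\varepsilon\le\frac7{192}$ this is Lemma 2, since $s_0(\varepsilon)=s(u_1)$. For larger $\varepsilon$ it follows from Lemma 4 of the End Matter, applied at energy $\varepsilon-2\delta$. Lemma 3 then gives stability. For a codeword center we may let $\delta\to0$, which gives the escape bound and the lower bound on $|\mathcal V|$.

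For the upper bound, let $S(m)=\min_{x>0}[B_x(m)+\beta\varepsilon]$. This function is smooth on $(0,1)$ and tends to $-\infty$ as $m\to1$. By (4), its critical points are the fixed points of energy $\varepsilon$, namely $\sqrt{u_1}$ and $\sqrt{u_2}$. Its maximum on $[\sqrt{u_2},1)$ is therefore $s(u_1)$, and (3) finishes the proof. ∎

The theorem also covers valleys that contain no codeword. By (3) and global spin-flip symmetry, there are at most $2^{N/2+o(N)}$ codewords. Their balls $\mathcal B(\cdot,m_-(x))$ have total weight at most $2^{N/2}e^{N(\ell_++o(1))}$. The character expansion of the full partition function has nonnegative terms, so it is at least $2^{N/2}(1+7x)^N$. Also $\ell_+(x)<\ln(1+7x)$, because $\varepsilon_+<\varepsilon(0,x)$. For small $x$, a typical Gibbs configuration is thus a $\delta$-deep center whose ball contains no codeword.

*Quantum codes.—* Consider a family of stabilizer codes on $n$ qubits with $N=\Theta(n)$ nontrivial generators, of bounded weight and bounded qubit degree. For a Pauli error $P$, let $z(P)$ be its syndrome and $\|P\|$ its least weight modulo stabilizers. *Linear confinement* means that $|z(P)|\ge\gamma\|P\|$ whenever $\|P\|\le\delta_0n$, for constants $\gamma,\delta_0>0$. Asymptotically good codes with this property exist [14].

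For $\delta\le\delta_0/3$, every error in the valley $\mathcal V=\{\|P\|\le\delta n\}$ is correctable from its syndrome. The bath applies each single-qubit Pauli at rate $\min(1,e^{-\beta\Delta E})$. Let the constant $w\ge1$ bound the mean syndrome weight of the single-qubit Paulis with nonzero syndrome, and put $\varepsilon_0=\frac12(1-1/w)$.

**Theorem 3.** Assume linear confinement and fix a small $\eta>0$. There are $\delta,a>0$ and, for large $n$, another set of $N$ generators of the same stabilizer group, with weight and degree bounded independently of $n$, for which the following hold. Here $E$ counts violated new generators.

(a) Every path of single-qubit errors leaving $\mathcal V$ reaches $E>(\frac12-\eta)N$. Dynamics confined to a shell below this energy never corrupts the logical qubits.

(b) Start a bath at any temperature from the code space. For $\tau\le e^{aN}$, the expected fraction of $[0,\tau]$ spent in $\mathcal V$ with $\varepsilon_0+\eta\le E/N\le\frac12-\eta$ is $O(1/\tau+1/N)$.

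The proof is in Sec. S3. The new generators have no additional redundancies. Appending $O(n)$ ancillas with single-qubit stabilizers brings $w$ arbitrarily close to 1. There are thus good quantum codes whose window covers almost all energy densities between the ground state and infinite temperature.

*Discussion.—* The inequivalence has a simple origin in Theorem 1. At a spinodal the temperature is stationary along the curve of fixed points, while the energy is not. Lemma 2 turns this property of the tree into a count of states on the closed graph.

Several questions remain. We have not shown that isolated dynamics escapes above $7/128$, and we have not treated $x=x_{\rm mem}$. Our classical trapping results start from thermal or uniform states of the valley, and they cover only a small, nonexplicit range of depths $\delta$. In Theorem 3 the barrier is energetic and the generators are designed for the purpose. Whether the usual generators of product codes show an entropic window is open.

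## End Matter

This appendix supplies the entropy on the thermally unstable branch of the Tanner–Hamming code.

**Lemma 4.** Fix $u\in(\frac12,\frac23)$. There are at least $e^{N(s(u)-o(1))}$ configurations of weight $\lfloor\rho(\sqrt u)n\rfloor$ and energy $(\varepsilon(u)+o(1))N$.

*Reduction to a second moment.—* Take $x$ from (2). Then $p=1/(4u-3u^2)<\frac45$ and $\rho<0.03$. Let $Z$ be the sum of $x^E$ over configurations of the given weight, and put $\ell=B_x(\sqrt u)$. At a fixed point, $t(m)$ is the saddle point of the coefficient bounded in (3). Hence $\mathbb EZ=e^{N(\ell+o(1))}$.

Suppose that $\mathbb EZ^2\le e^{N(2\ell+o(1))}$. By Paley–Zygmund, $Z\ge\mathbb EZ/2$ with probability $e^{-o(N)}$. Exchanging two sockets changes $\ln Z$ by at most $2\beta$, so Azuma's inequality makes deviations of order $N$ exponentially unlikely. It follows that $\ln Z\ge N(\ell-o(1))$ with high probability. Using (3) at slightly shifted $\beta$, this weight is carried by energies $(\varepsilon(u)+o(1))N$. The lemma follows.

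*Pairs of configurations.—* Use Ising variables $\xi=(-1)^\sigma$. Let $r$ be the empirical law of $(\xi_i,\xi_i')$ for a pair of configurations. It is determined by $\theta=r_{--}\in[0,\rho]$. For a positive function $f$ on $\{\pm\}^2$, let $\Psi^{(2)}(f)$ be the two-copy partition function of one vertex with weight $f$ on each leg. Counting as for (3), the pairs of type $r$ contribute at most $e^{N(\Phi(\theta)+o(1))}$ to $\mathbb EZ^2$, where

$$
\Phi(\theta)=\inf_f\Big[\ln\Psi^{(2)}(f)-7\sum r\ln f\Big]+\tfrac72\sum r\ln r .
$$

For $0<\theta<\rho$, the minimizer is unique up to scale and symmetric in the two copies. It satisfies $r\propto f\hat f$, where $\hat f$ is the output of a vertex with six inputs $f$. Write $\kappa=f_{++}f_{--}/f_{+-}^2$, and define $\hat\kappa$ likewise. The infimum is concave in $\theta$, with derivative $-7\ln\kappa$. Thus $\kappa$ is nondecreasing in $\theta$, and

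$$
\Phi'(\theta)=\tfrac72\ln(\hat\kappa/\kappa).
$$

At $\theta=\rho^2$ the minimizer is a product, so $\kappa=1$ and $\Phi=2\ell$. It therefore suffices to prove

$$
\hat\kappa-1=R\,(\kappa-1)\quad\text{with }R<1, \tag{10}
$$

which makes $\theta=\rho^2$ the global maximum of $\Phi$.

Write $f=1+y(\xi+\xi')+q\xi\xi'$ and $M=y^2$. Positivity gives $|y|,|q|<1$. The seven nonzero dual codewords have weight four, and any two share two positions. Hence $\hat f\propto A_0+A_1(\xi+\xi')+A_2\xi\xi'$, with

$$
\begin{aligned}
A_0&=1+6pM^2+3p^2q^4+6p^2M^2q^2,\\
A_1&=4py^3(1+3pq^2),\\
A_2&=4p^2q(q^2+3M^2).
\end{aligned}
$$

If $q<0$, then $A_2<0$, and both $f_{+-}/f_{++}$ and $\hat f_{+-}/\hat f_{++}$ are at least $\frac13$. This contradicts $r_{+-}/r_{++}\le\rho/(1-2\rho)<\frac19$. So $0\le q<1$.

Put $\bar q=1-q$ and $D=A_0-A_2$. Then

$$
\kappa-1=\frac{4(q-M)}{\bar q^2},\qquad \hat\kappa-1=\frac{4(A_0A_2-A_1^2)}{D^2}.
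$$

Expanding gives $A_0A_2-A_1^2=4p^2(q-M)L$, where

$$
L=q^2+qM+4M^2+6pqM^2(q-3M)+3p^2q^3(q^3+q^2M+6qM^2-6M^3).
$$

So (10) holds with $R=4p^2\bar q^2L/D^2$. We must show that $\bar q\sqrt L<D/2p$ whenever $L>0$.

*The inequality.—* For $\zeta\ge0$, calculus gives

$$
\zeta^2(1-3\zeta)\le\tfrac4{243},\qquad 1+\zeta+6\zeta^2-6\zeta^3\le1.42+3.5\zeta^2 .
$$

Apply these with $\zeta=M/q$, taking a limit if $q=0$. With $p\le\frac45$ and $qM\le(q^2+M^2)/2$, they give

$$
L\le1.5q^2+0.08q^4+2.73q^6+(4.5+6.72q^4)M^2 .
$$

Since $\sqrt L\le0.6+L/2.4$,

$$
\bar q\sqrt L\le\bar q\,(0.6+0.625q^2+0.04q^4+1.14q^6)+\bar q\,(1.875+2.8q^4)M^2. \tag{11}
$$

On the other side,

$$
\frac D{2p}=\frac1{2p}-\frac p2(4q^3-3q^4)+3M^2[1-p(2q-q^2)]
$$

decreases with $p$. Setting $p=\frac45$ gives

$$
\frac D{2p}\ge(0.625-1.6q^3+1.2q^4)+(0.6+2.4\bar q^2)M^2. \tag{12}
$$

We compare (11) and (12) term by term, using $q^2\bar q\le0.1482$, $q^4\bar q\le0.082$ and $q^6\bar q\le0.0567$.

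For the coefficients of $M^2$,

$$
(1.875\bar q-2.4\bar q^2)+2.8q^4\bar q\le0.367+0.230<0.6 .
$$

Now take the terms without $M$. If $q\le\frac23$, the term in (11) is at most $\bar q(0.6+0.58q)$. The term in (12) is at least $0.625\,\bar q(1+q)$, because $0.625-1.6q+1.2q^2>0$.

If $q\ge\frac23$, the term in (11) is at most $0.161+0.6\bar q$. The term in (12) equals $0.225+0.4\bar q^2(1+2q+3q^2)$, which is at least $0.225+\frac{22}{15}\bar q^2$. This is the larger of the two, since $0.6\bar q-\frac{22}{15}\bar q^2<0.062$.

This proves (10) and Lemma 4. ∎

## Supplemental Information

- Section S1 verifies the single spinodal condition for two families.
- Section S2 extends trapping to unitary evolution.
- Section S3 proves Theorem 3.

### S1. Codes with a single spinodal

For the Hamming code of length $2j-1$, with $j\ge4$ a power of two, all nonzero dual words have weight $j$. With $c=2$, the condition $G_x(m)>m$ becomes

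$$
jm^{j-2}-(j-1)m^j>1/p .
$$

The left side rises from 0 to a single maximum at $m^2=(j-2)/(j-1)$, and then falls to 1 at $m=1$.

For Gallager codes, $g_x(m)=pm^{d-1}$. With $m=\tanh((c-1)y)$, the condition becomes

$$
p>\frac{\tanh y}{\tanh^{d-1}((c-1)y)} .
$$

The logarithmic derivative of the right side has the sign of $\sinh(2(c-1)y)/\sinh(2y)-(c-1)(d-1)$. For $c,d\ge3$ this expression increases from a negative value to $+\infty$. The right side therefore falls from $+\infty$ to a single minimum and then rises to 1.

In both cases all the required properties follow.

### S2. Unitary evolution

Assume (9), and let $H=E+h\sum_iX_i$. Start from the maximally mixed state $\varrho_0$ on $\mathcal V$. We claim that for small constant $|h|$, the weight outside the ball is at most $e^{-aN}$ at all times $\tau\le e^{aN}$.

We control the energy by conjugation, as in Ref. [15]. For $|\lambda|\le1$ we have $\|e^{\lambda E}X_ie^{-\lambda E}\|\le e^c$. Grönwall's inequality then bounds both $\|e^Ee^{-H}\|$ and $\|e^He^{-E}\|$ by $\exp(e^c|h|n)$. Hence, for every $\tau$,

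$$
\|e^Ee^{-iH\tau}e^{-E}\|\le\exp(2e^c|h|n).
$$

The weight of $\varrho_\tau$ on $E>(\varepsilon+\eta)N$ is thus at most $\exp(-2\eta N+4e^c|h|n+o(N))$.

Let $\Pi$ project onto the two layers adjoining the surface of the ball. By (3), (8) and Lemma 3, for small $\eta$ their states with $E\le(\varepsilon+\eta)N$ are exponentially fewer than $|\mathcal V|$. Since $\|\varrho_\tau\|=1/|\mathcal V|$, the weight $\operatorname{Tr}\Pi\varrho_\tau$ is exponentially small, uniformly in $\tau$, once $|h|\ll\eta$. The probability current out of the ball is at most $2|h|n\operatorname{Tr}\Pi\varrho_\tau$. Integrating it proves the claim. ∎

### S3. Proof of Theorem 3

We multiply generators at random, as in soundness amplification [16]. The syndromes then interact like a mean-field $k$-spin ferromagnet. Below, $k$ is a large odd constant, $o_k(1)$ tends to zero as $k\to\infty$, and $N$ is large given $k$. Write $H_2$ for binary entropy, and put

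$$
\lambda=k|z|/N,\qquad\varphi(\lambda)=\tfrac12(1-e^{-2\lambda}).
$$

Choose $\Lambda$ with $\varphi(\Lambda)>\frac12-\frac\eta4$, and $\omega<\frac12$ with $H_2(\omega)<\eta^2/8$. Choose $\delta\le\delta_0/3$ so that $\|P\|\le\delta n+1$ implies $|z(P)|\le\omega N$.

**The generators.** Let each row of an $N\times N$ binary matrix $A^0$ be an independent sum of $k$ random unit vectors. A row is violated by $z$ with probability $\frac12[1-(1-2|z|/N)^k]$. Hoeffding's inequality and a union bound show that, with high probability, $E=|A^0z|$ satisfies

$$
E/N=\varphi(\lambda)+o_k(1)\quad\text{for all $z$ with }\lambda\le2\Lambda, \tag{S1}
$$

$$
E/N\ge\tfrac12-\tfrac\eta2-o_k(1)\quad\text{for all $z$ with }\Lambda N/k\le|z|\le\omega N. \tag{S2}
$$

Splitting at $|z|=N/\sqrt k$ gives

$$
\mathbb E|\ker A^0|\le e^{NH_2(k^{-1/2})}+(1+e^{-2\sqrt k})^N .
$$

So the corank is $o_k(1)N$ with high probability.

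Let $\mathcal P$ be the set of single-qubit Paulis with nonzero syndrome. Let $d_j$ count those that flip generator $j$, and let $\bar d$ be the mean of the $d_j$. Then $\bar dN\le w|\mathcal P|$. Call a row *bad* if any of the following holds:

- It draws a generator that is drawn more than $2k$ times overall.
- Two of its draws are flipped by the same element of $\mathcal P$.
- Its sum of the $d_j$ differs from $k\bar d$ by more than $k^{2/3}$.

These events have probabilities at most $ke^{-k/3}$, $O(k^2/N)$ and $O(k^{-1/3})$. We can therefore fix $A^0$ with all the properties above and only $o_k(1)N$ bad rows.

Keep a maximal independent set of good rows, and complete it with unit vectors to an invertible matrix $A$. This replaces $o_k(1)N$ rows, so (S1) and (S2) hold for $E=|Az|$. The rows and columns of $A$ have weight at most $2k+1$. The new generators are the products of old generators specified by the rows of $A$.

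**Part (a).** At the first exit from $\mathcal V$, confinement gives $|z|\ge\gamma\delta n$. For large $k$ this exceeds $\Lambda N/k$, and (S2) applies.

**Part (b).** Let $\mathcal W$ be the set of errors in $\mathcal V$ whose energy lies in the window. Define $\lambda_1<\lambda_2$ by $\varphi(\lambda_1)=\varepsilon_0+\frac34\eta$ and $\varphi(\lambda_2)=\varepsilon_0+\frac78\eta$. By (S1) and (S2), $\lambda\in[\lambda_2,\Lambda]$ on $\mathcal W$. Put $\beta_0=(1+\frac\eta2)k^{-1}\ln k$.

*Cold baths, $\beta\ge\beta_0$.* Choose $\lambda_0\in(0,\lambda_1)$ so small that $(1+\frac\eta2)\varphi(\lambda_0)>\lambda_0$. To reach $\mathcal W$, the syndrome must cross a layer of bounded thickness at $\lambda=\lambda_0$. By (S1), this layer has Boltzmann weight at most

$$
\exp\!\Big(N\frac{\ln k}k\big[\lambda_0-(1+\tfrac\eta2)\varphi(\lambda_0)+o_k(1)\big]\Big)\le e^{-2aN}.
$$

The syndrome chain is reversible and starts at a state of weight 1. It therefore reaches the layer by time $\tau$ with probability at most $3n\tau e^{-2aN}$, which is $O(1/N)$.

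*Hot baths, $\beta<\beta_0$.* Take any syndrome with $\lambda\in[\lambda_1,2\Lambda]$. Each retained row is flipped by $k\bar d+O(k^{2/3})$ elements of $\mathcal P$. Hence

$$
\sum_{P\in\mathcal P}\Delta_PE=k\bar d(N-2E)+o_k(1)kN .
$$

By (S1), $E/N\ge\varepsilon_0+\frac\eta2$, so the mean of $\Delta_PE$ is at most $k(1-\eta+o_k(1))$. Also $|\Delta_PE|=O(k)$. By Markov's inequality, a fraction of $\mathcal P$ bounded below independently of $k$ has $\Delta_PE\le k(1-\frac\eta2)$. Each such move has rate at least $k^{-1+\eta^2/4}$.

Only $O(N/k)$ moves touch a violated old generator, and each changes $|z|$ by $O(1)$. Every other move in $\mathcal P$ increases $|z|$. The drift of $|z|$ is thus at least

$$
N\big[a_1k^{-1+\eta^2/4}-O(1/k)\big],
$$

with $a_1>0$ independent of $k$. For large $k$, the drift of $\lambda$ is at least 1 throughout $[\lambda_1,2\Lambda]$.

Take a smooth nondecreasing function $F(\lambda)$ with $F'$ supported in this interval and $F'=1$ on $[\lambda_2,\Lambda]$. Jumps of $\lambda$ have size $O(1/N)$ and total rate $O(N)$. So the generator $\mathcal L$ of the bath satisfies $\mathcal LF\ge\mathbf 1_{\mathcal W}-O(1/N)$. Since $F$ is bounded, Dynkin's formula bounds the expected time spent in $\mathcal W$ up to $\tau$ by $O(1+\tau/N)$. ∎

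## References

[1] Y. Hong, J. Guo and A. Lucas, *Quantum memory at nonzero temperature in a thermodynamically trivial system*, arXiv:2403.10599.

[2] B. Placke, G. M. Sommers, N. P. Breuckmann, T. Rakovszky and V. Khemani, *Expansion creates spin-glass order in finite-connectivity models*, arXiv:2507.13342.

[3] C. Yin, R. Nandkishore and A. Lucas, Phys. Rev. Lett. **133**, 137101 (2024).

[4] G. M. Sommers and D. A. Huse, *Stable valleys in the glassy landscape of a low-density parity-check (LDPC) code*, arXiv:2607.20421.

[5] R. S. Ellis, K. Haven and B. Turkington, J. Stat. Phys. **101**, 999 (2000).

[6] D. Mukamel, S. Ruffo and N. Schreiber, Phys. Rev. Lett. **95**, 240604 (2005).

[7] J. Barré and B. Gonçalves, Physica A **386**, 212 (2007).

[8] M. Bellitti, F. Ricci-Tersenghi and A. Scardicchio, Phys. Rev. Research **3**, 043015 (2021).

[9] A. Coja-Oghlan et al., *Metastability of the Potts ferromagnet on random regular graphs*, Commun. Math. Phys. (2023); A. Blanca, R. Gheissari, H. Park and X. Zhang, arXiv:2610.42059.

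[10] R. Gheissari, W. Perkins and C. Yap, *Fixed-magnetization Ising on random graphs up to reconstruction*, preprint (2025).

[11] R. G. Gallager, *Low-Density Parity-Check Codes* (MIT Press, 1963).

[12] R. Holley, Commun. Math. Phys. **23**, 87 (1971); K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu, *Locally stationary distributions*, FOCS 2024.

[13] J. Ginibre, Commun. Math. Phys. **16**, 310 (1970).

[14] I. Dinur, M.-H. Hsieh, T.-C. Lin and T. Vidick, *Good quantum LDPC codes with linear time decoders*, STOC 2023. Linear confinement appears there as small-set boundary and coboundary expansion.

[15] I. Arad, T. Kuwahara and Z. Landau, J. Stat. Mech. (2016) 033301.

[16] A. Wills, T.-C. Lin and M.-H. Hsieh, *Tradeoff constructions for quantum locally testable codes*, arXiv:2309.05541.
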